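# The Price of Monotonicity: Sound and Optimal Data-Driven Influence Measures of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an influence measure that sees only a labeled dataset obey natural axioms and also converge to the influence it is meant to report? We answer this question for single features and for interactions among any $k$ of $n$ features. At each order, the axioms of Sliwinski, Strobel and Zick characterize one family of measures, and on some smooth models no member of it finds the sign of the true influence more often than a coin toss. Weakening only the rotation axiom, we construct a measure that satisfies the other axioms on every dataset and converges to the truth under an unknown feature distribution. Its error on $m$ points has order $m^{-2/(n+2k+4)}$. We prove that this error, including its constant, is optimal among all monotone measures, and that the optimal measure is asymptotically unique. We also give an exact criterion for when other notions of influence can be learned monotonically.

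## 1. Introduction

An auditor who wants to explain an automated decision often has no access to the classifier, only to records of its past decisions. Sliwinski, Strobel and Zick (2019), henceforth SSZ, gave this task an axiomatic basis. Their central axiom is *monotonicity*: a new record that supports an explanation must never weaken it. Together with five other axioms, it characterizes their *monotone influence measures* (MIM).

SSZ also say what the resulting numbers should mean. A positive value should indicate that raising the feature makes the observed label more likely nearby, and its size should say by how much. None of their axioms enforces this meaning. Standard estimators of such a slope, on the other hand, violate monotonicity. This leaves a basic question:

> *Can a measure be monotone on every dataset and correct on large ones, and how much data does monotonicity cost?*

### 1.1 Our Contribution

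We treat single features and $k$-wise interactions together; SSZ left the latter as an open problem. We first extend their characterization to every order, and deduce that monotonicity and rotation faithfulness rule out convergence to the truth (Section 4).

Our main result, Theorem 5.1, settles what is possible once rotations are restricted to permutations and reversals of features.

- **Existence.** An explicit measure satisfies all the remaining axioms exactly, and converges to the true influence without knowing the feature distribution.
- **Optimality.** No monotone measure, however nonlinear, improves its asymptotic error margin by any constant factor. This holds even for a known feature distribution and a two-parameter family of classifiers, where least squares has error $O_P(m^{-1/2})$.
- **Uniqueness.** For every optimal monotone measure, the error is to first order the MIM formula applied to residuals, with weight $\alpha(r)=(1-r^2/h^2)_+$.

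Thus optimality recovers the form of MIM and fixes the weight function that the axioms leave free. Section 6 turns to arbitrary notions of influence, and shows under mild topological conditions that one order condition is the only obstacle to making a learner monotone.

### 1.2 Related Work

The closest work is that of SSZ. The case $k=1$ of Theorem 4.2 is theirs, as is the idea of adding two points in both orders. Datta et al. (2015) axiomatize a global data-driven measure. Baehrens et al. (2010) propose the gradient of the label probability as an explanation, and we adopt it as our target. Axiomatic interaction indices (Grabisch & Roubens, 1999; Sundararajan et al., 2020; Patel et al., 2021; Tsai et al., 2023) start from a value for every set of features, typically obtained by querying the model. Bilodeau et al. (2024) show that complete and linear attributions can fail to reveal local model behavior. Their axioms concern dependence on the model, whereas ours concern dependence on the data.

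In statistics, Stone (1980) determines the unconstrained rates for estimating derivatives. The weight $(1-r^2)_+$ is optimal among non-negative kernels (Epanechnikov, 1969) and among local polynomial weights (Fan et al., 1997). Hall and Müller (2003) construct regression estimators that preserve order in the responses. Our axiom also constrains what happens when the sample grows, and our lower bound covers every estimator that satisfies it.

Our accuracy criterion and our use of two-point tests follow Donoho (1994) and Armstrong and Kolesár (2018). In their setting the hard pair of functions belongs to the model class. In ours it need not, because monotonicity transfers the guarantee to it. This is similar in spirit to the monotone adversaries of Moitra et al. (2016). Section 6 uses the $F_\sigma$ method of Dembo and Peres (1994). Finally, monotonicity is an analogue of the participation axiom in voting (Moulin, 1988).

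## 2. The Model

We are given points in $\mathbb R^n$ with labels $c(\cdot)\in\{-1,1\}$, and a point of interest $x$. We record each other point $y$ as the pair $(z,\ell)=(y-x,\ c(x)c(y))$, and write $D$ for the multiset of these pairs. Unmarked sums run over $(z,\ell)\in D$.

An *influence measure of order $k$*, where $1\le k\le n$, assigns a Borel function $\phi_S(D)$ to each set $S$ of $k$ features. Dependence on $D$ alone is precisely the shift invariance and flip invariance of SSZ. This convention costs our negative results nothing, since one may fix $x=0$ and $c(x)=1$. We fix $S$ and write $z^S=\prod_{i\in S}z_i$ and $\partial_S=\prod_{i\in S}\partial_i$.

A *model* $(p,f)$ consists of a density $p$ for $z$ and a measurable function $f(z)=\mathbb E[\ell\mid z]\in[-1,1]$. Thus $(1+f)/2$ is the probability of sharing the label of $x$. We write $D_m$ for $m$ independent draws. All limits are taken as $m\to\infty$ with $n$ and $k$ fixed.

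We call $p$ *regular* if $p(0)>0$ and $r^{-n}\int_{|z|\le r}|p-p(0)|\to0$ as $r\to0$. By Lebesgue's differentiation theorem, this holds almost surely when $x$ is itself drawn from the feature density. A model is *regular* if $p$ is regular, $f$ is $C^k$ near $0$, and $|f(0)|<1$. Its *true influence* is
$$T(f)=\partial_Sf(0).$$

## 3. Axioms for Data-Driven Interactions

A point *supports* $S$ if $\ell z^S>0$, and *opposes* $S$ if $\ell z^S<0$.

1. **Rotation Faithfulness:** there is a symmetric $k$-linear form $\Phi(D)$ with $\phi_S(D)=\Phi(D)(e_i:i\in S)$ for all $S$, such that $\Phi(AD)(Av_1,\dots,Av_k)=\Phi(D)(v_1,\dots,v_k)$ for every orthogonal $A$.
2. **Continuity:** $\phi_S$ is continuous in the locations of the points.
3. **Monotonicity:** adding a supporting point never decreases $\phi_S$, and adding an opposing point never increases it.
4. **Non-Bias:** for fixed locations and independent uniform labels, $\mathbb E\phi_S=0$.

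For $k=1$ these are the remaining axioms of SSZ. They state monotonicity for $z_i>0$; the other half follows by reflection. For $k=2$, a supporting point either shares the label of $x$ with both features moved in the same direction, or has the other label with the features moved in opposite directions. We use two further properties.

5. **Feature Symmetry:** permuting the features permutes the values $\phi_S$ accordingly. Reversing feature $i$ negates $\phi_S$ if $i\in S$, and preserves it otherwise.
6. **Soundness:** $\phi_S(D_m)\to T(f)$ in probability in every regular model.

Feature symmetry is what Axiom 1 requires of signed permutation matrices.

### 3.1 The Case for Soundness

Soundness formalizes the intended reading of an influence value. In particular, a sound measure gives vanishing influence to a feature that $f$ ignores, however that feature is correlated with the others in a regular model. SSZ observed in their experiments that MIM can give substantial influence to unused features.

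## 4. Characterizing Monotone Interaction Measures

In this section we assume $n\ge2$. We start with the effect of adding one point.

**Lemma 4.1.** *Let $\phi$ be rotation faithful and monotone. For every $D$ and $(z,\ell)$ with $z\ne0$, there is a number $a=a(z,\ell\mid D)\ge0$ such that, for all orthogonal $A$,*
$$\phi_S\big(A(D\cup\{(z,\ell)\})\big)-\phi_S(AD)=a\,\ell\,(Az)^S .$$

*Proof.* Let $F(A)$ be the left side, and let $G(A)=\ell(Az)^S$. Monotonicity gives $FG\ge0$. Each of $F$ and $G$ is a symmetric multilinear form evaluated at the rows of $A$ indexed by $S$.

Take $A\in SO(n)$ with $G(A)\neq0$, and rotate two of its rows through an angle $\vartheta$. Both functions take the form $b\cos j\vartheta+b'\sin j\vartheta$, where $j\in\{0,1,2\}$ counts how many of the two rows are indexed by $S$. For $j=2$ this uses the symmetry of the forms. If $j\ge1$, then $G$ changes sign at each of its zeros, so $F$ vanishes there and is a constant multiple of $G$. If $j=0$, both are constant.

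These rotations span the tangent space of $SO(n)$, so $F/G$ is locally constant where $G\ne0$. By analyticity, $F=aG$ on all of $SO(n)$, and $a\ge0$. Negating a row indexed by $S$ negates both functions, which covers the other orthogonal matrices. ∎

**Theorem 4.2.** *A measure satisfies Axioms 1 to 4 iff*
$$\phi_S(D)=\sum \ell\,z^S\,\alpha(|z|), \tag{1}$$
*where $\alpha\ge0$ is continuous on $(0,\infty)$ and $r^k\alpha(r)\to0$ as $r\to0$. Points with $z=0$ contribute zero.*

*Proof.* Such a measure satisfies the axioms, with $\Phi(D)=\sum\ell\,\alpha(|z|)z^{\otimes k}$.

For the converse, let $g_z(A)=(Az)^S$. Call $D$ *generic* if its locations are nonzero and their functions $g_z$ are pairwise linearly independent. Choose $z,z'\ne0$ with $z^S\ne0=(z')^S$, and then $A$ with $g_{z'}(A)\ne0$. This shows that $g_z(I)g_{z'}(A)-g_z(A)g_{z'}(I)$ is a nonzero polynomial in $(z,z')$. Hence almost every dataset is generic.

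Suppose $g_z$ and $g_{z'}$ are independent. Adding $(z,\ell)$ and $(z',\ell')$ in both orders and comparing coefficients in Lemma 4.1 gives
$$a\big(z,\ell\mid D\cup\{(z',\ell')\}\big)=a(z,\ell\mid D).$$
Reflection gives $\phi_S(\emptyset)=0$. Lemma 4.1 with $D=\emptyset$ shows that $a(z,\ell\mid\emptyset)$ is unchanged by rotating $z$; call it $\alpha_\ell(|z|)$. Therefore
$$\phi_S(D)=\sum\ell\,z^S\alpha_\ell(|z|)\qquad\text{for generic }D. \tag{2}$$
Non-bias on one-point datasets gives $\alpha_1=\alpha_{-1}$, and permutations show that this function is the same for all $S$. Continuity gives the conditions on $\alpha$ and extends the formula to all datasets. ∎

**Corollary 4.3.** *No rotation faithful, monotone measure is sound. Moreover, there is a regular model with $T(f)>0$ in which every measure (1) is distributed symmetrically about zero, for every $m$.*

*Proof.* Equation (2) used only Axioms 1 and 3, so $\phi_S(D_m)$ is almost surely a sum of $m$ i.i.d. terms. If it converges in probability, its last term tends to zero in probability, so all terms vanish almost surely. It therefore cannot converge to $T(f)\ne0$.

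For the second claim, take $f=\frac12+\frac14\tanh(z^S)$ and $p\propto e^{-|z|^2}/f$, so that $T(f)=\frac14$. Let $R$ reverse one feature in $S$. Put $z'=z$ if $\ell=1$, and $z'=Rz$ otherwise. A term of (1) equals $(z')^S\alpha(|z'|)$, and $z'$ has density
$$\tfrac12\big(p+p\circ R\big)+\tfrac12\big(pf-(pf)\circ R\big).$$
The second bracket vanishes, so this density is invariant under $R$. Each term is therefore symmetric, and so is their sum. ∎

In particular, rescaling (1) by a positive factor, even one that depends on the data, cannot make it sound.

## 5. Choosing the Optimal Monotone Measure

Let $d=n+2k$, $K(u)=(1-|u|^2)_+$ and $w_0(u)=u^SK(u)$. Put $\mu=\int w_0u^S$ and $J=\int w_0^2$. Polar coordinates give
$$J=\frac{4\mu}{d+4}=\frac{2^{1-k}\pi^{n/2}}{\Gamma(d/2+3)},\qquad \int w_0\,u^S|u|^2=\frac{d\,\mu}{d+4}. \tag{3}$$
For $f$ that is $C^{k+2}$ near $0$, define its *curvature* as $\kappa(f)=\Delta\partial_Sf(0)/(2d)$. The normalization makes $\kappa(z^S|z|^2)=1$.

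Fix a curvature bound $L>0$ and an error probability $\delta\in(0,\frac12)$. Let $t$ satisfy $\Pr[N(0,1)>t]=\delta$. With $v=1-f(0)^2$, set
$$h_m=\left(\frac{t^2v}{JL^2\,m\,p(0)}\right)^{1/(d+4)},\qquad \varepsilon_m=Lh_m^2. \tag{4}$$

A sequence of measurable functions $f_m:\mathbb R^n\to[-1,1]$ is *admissible* if $|\kappa(f_m)|\le L$ and $f_m\to f$ in $C^{k+2}$ on some closed ball around $0$, with $|f(0)|<1$. A measure is *$\gamma$-accurate for $p$* if, for every admissible sequence and each choice of sign,
$$\limsup_{m}\ \Pr\nolimits_{p,f_m}\big[\pm(\phi_S(D_m)-T(f_m))\ge\gamma\,\varepsilon_m\big]\le\delta .$$
Here $\varepsilon_m$ is computed from $p$ and the limit $f$. Using sequences makes the guarantee uniform over compact families of smooth classifiers.

**Theorem 5.1.** *Let $1\le k\le n$.*

*(a) There is a measure $\phi^*$ that satisfies Axioms 2 to 6 and is $1$-accurate for every regular $p$.*

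*(b) For every regular $p$ and $0<\gamma<1$, no monotone measure is $\gamma$-accurate for $p$.*

*(c) Let $\phi$ be monotone and $1$-accurate for a regular $p$. Let $f$ be $C^{k+2}$ near $0$, with $|f(0)|<1$ and $|\kappa(f)|<L$, and let $\pi_f$ be its Taylor polynomial of degree $k+1$ at $0$. Then, under $(p,f)$,*
$$\phi_S(D_m)=T(f)+\frac{1}{\mu\,m\,p(0)\,h_m^{d}}\sum\big(\ell-\pi_f(z)\big)\,z^S\Big(1-\frac{|z|^2}{h_m^2}\Big)_+ +o_P(\varepsilon_m). \tag{5}$$

We prove (a) in Sections 5.1 and 5.2, and (b) and (c) in Section 5.3.

### 5.1 Influence as the Value of a Game

Two ingredients of ordinary local regression break monotonicity: correcting for the locations of the data, and shrinking the bandwidth as the sample grows. We replace each by a zero-sum game.

**A fixed bandwidth.** Let $\mathcal P$ be the polynomials on $\mathbb R^n$ of degree at most $k+1$, and let $[\theta]$ be the coefficient of $u^S$ in $\theta\in\mathcal P$. For $a\in\mathbb R$ and $q\in\mathcal P$ with $[q]=0$, put
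$$w_{a,q}(u)=K(u)\big(a\,u^S+|u^S|\,q(u)\big).$$
These functions form a vector space $V$ containing $w_0$. Define the compact sets
$$\Theta=\{\theta\in\mathcal P:|\theta|\le1\},\qquad W=\{w_{a,q}:|q|\le a\le1\},$$
where the inequalities are required on the unit ball. For $h>0$, let
$$\Psi_h(D)=h^{-k}\min_{\theta\in\Theta}\max_{w\in W}\Big\{[\theta]+\sum w(z/h)\big(\ell-\theta(z/h)\big)\Big\}. \tag{6}$$

**Selecting the bandwidth.** Let $c_0=\int(u^S)_+(1-|u|)_+\,du$. For each label $s=\pm1$, let $r_s$ be the solution of
$$\sum_{(z,\ell)\in D:\ \ell=s}(\ell z^S)_+\,(r-|z|)_+=1, \tag{7}$$
with $r_s=\infty$ if no supporting point has label $s$. Put $I_s=1+1/(c_0r_s^{n+k+1})$. Define $I'_s$ in the same way from the opposing points, using $(-\ell z^S)_+$. For $\tau=(\tau_+,\tau_-)$, let
$$h(\tau)=\left(\frac{4t^2\,\tau_+\tau_-}{JL^2(\tau_++\tau_-)^3}\right)^{1/(d+4)}.$$
Write $\bar D$ for $D$ with all labels $\ell$ reversed, and set
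$$\psi(D)=\max_{1\le\sigma\le I}\ \min_{1\le\tau\le I'}\Psi_{h(\sigma\vee\tau)}(D),\qquad \phi^*_S(D)=\frac{\psi(D)-\psi(\bar D)}2. \tag{8}$$
The inequalities and the maximum $\vee$ are coordinatewise. Supporting evidence gives the maximizer more choices, and opposing evidence gives the minimizer more choices.

**Lemma 5.2.** *The measure $\phi^*$ satisfies Axioms 2 to 5.*

*Proof.* For $w\in W$, $\theta\in\Theta$ and $|u|\le1$, we have $w(u)u^S\ge0$ and $\ell(\ell-\theta(u))\ge0$. Outside the unit ball, $w=0$. A supporting point therefore adds a non-negative term to every payoff in (6), and an opposing point adds a non-positive one. So each $\Psi_h$ is monotone.

A supporting point also weakly increases $I$ and leaves $I'$ unchanged. An opposing point does the reverse. Hence $\psi$ is monotone. Reversing the labels exchanges the two kinds of points, so $\phi^*_S$ is monotone too.

The left side of (7) is jointly continuous, and is strictly increasing in $r$ wherever it is positive. Thus $1/r_s$ is continuous in the data, including where it is zero. It follows that $\psi$ is a max-min of a continuous function over continuously varying boxes, and is continuous. Non-bias follows from $\phi_S^*(\bar D)=-\phi_S^*(D)$.

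The construction commutes with permutations, and is unchanged by reversing a feature outside $S$. Let $R$ reverse a feature in $S$. The substitutions $\theta\mapsto-\theta\circ R$ and $w\mapsto-w\circ R$ preserve $\Theta$, $W$ and $[\theta]$, so $\Psi_h(R\bar D)=\Psi_h(D)$. Passing from $D$ to $R\bar D$ swaps the two coordinates of $I$, and those of $I'$. As $h(\tau)$ is symmetric, $\psi(R\bar D)=\psi(D)$. Hence $\phi^*_S(RD)=-\phi^*_S(D)$. ∎

### 5.2 Soundness and Accuracy

Let $p$ be regular. Let $f_m\to f$ uniformly near $0$, where $f$ is continuous at $0$ and $|f(0)|<1$. Put $N=m\,p(0)h_m^n$. By (4),
$$\sqrt N\,h_m^k\,\varepsilon_m=t\sqrt{v/J}, \tag{9}$$
so $N^{-1/2}$ is a constant multiple of $h_m^{k+2}$. Define
$$\langle g\rangle_h=\frac1N\sum g(z/h),\qquad \xi_h(g)=\frac1{\sqrt N}\sum g(z/h)\big(\ell-f_m(z)\big).$$

**Lemma 5.3.** *Let $g$ be Lipschitz with bounded support, and let $\eta_m\to0$. Under $(p,f_m)$, $\xi_{h_m}(g)$ converges in law to $N(0,v\int g^2)$. Moreover, uniformly over $|h/h_m-1|\le\eta_m$,*
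$$\langle g\rangle_h=\textstyle\int g+o_P(1),\qquad \xi_h(g)=\xi_{h_m}(g)+o_P(1).$$

*Proof.* Regularity gives $m\,\mathbb E\,G(z/h_m)=N(\int G+o(1))$ for every bounded measurable $G$ with bounded support. The claims at $h=h_m$ follow from Chebyshev's inequality and Lindeberg's theorem.

For $\beta\in[\frac12,2]$, the derivative of $g(z/(\beta h_m))$ in $\beta$ is bounded by $C\mathbf 1\{|z|\le Ch_m\}$ wherever it exists; set it to zero elsewhere. So the $\beta$-derivative of $\langle g\rangle_{\beta h_m}$ has bounded first absolute moment. That of $\xi_{\beta h_m}(g)$ is a sum of independent centered terms with bounded total variance. Integrating over $|\beta-1|\le\eta_m$ bounds both expected oscillations by $O(\eta_m)$. ∎

*Proof of Theorem 5.1(a).* We treat two cases together: $f_m=f$ in a regular model, for soundness, and an admissible sequence, for accuracy.

**Step 1: the bandwidth.** Let $\lambda_s=m\,p(0)(1+sf(0))/2$, so that $h(\lambda)=h_m$. Fix $\beta>0$ and evaluate the sum in (7) at $r=\beta(c_0\lambda_s)^{-1/(n+k+1)}$. Its mean tends to $\beta^{n+k+1}$. Its terms lie in $[0,r^{k+1}]$ and $r\to0$, so its variance tends to zero. Taking $\beta$ on either side of $1$ shows that $I_s/\lambda_s\to1$ in probability. The same holds for $I'_s$.

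Choosing $\sigma=I$, or $\tau=I'$, in (8) gives
$$\min_{1\le\tau\le I'}\Psi_{h(I\vee\tau)}\ \le\ \psi\ \le\ \max_{1\le\sigma\le I}\Psi_{h(\sigma\vee I')}.$$
Every argument of $h(\cdot)$ here lies between $I\wedge I'$ and $I\vee I'$. So there is a sequence $\eta_m\to0$ such that, with probability tending to one, $\psi$ lies between the smallest and largest values of $\Psi_h$ over $|h/h_m-1|\le\eta_m$. All estimates below are uniform over this window.

**Step 2: two linear systems.** By Lemma 5.3, the bilinear form $M_h(w,\theta)=\langle w\theta\rangle_h$ on $V\times\mathcal P$ converges in probability to $M(w,\theta)=\int w\theta$. By parity, $M(w_0,\theta)=\mu[\theta]$.

Suppose $M(w_{a,q},\cdot)=0$. Taking $\theta=q$ gives $\int K|u^S|q^2=0$, so $q=0$. Taking $\theta=u^S$ then gives $a=0$. Hence $\dim V=\dim\mathcal P$ and $M$ is nondegenerate. With probability tending to one, there are therefore unique $\hat\theta\in\mathcal P$ and $\hat w\in V$ with
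$$\sum w(z/h)\big(\ell-\hat\theta(z/h)\big)=0\quad(w\in V),\qquad \sum\hat w(z/h)\,\theta(z/h)=[\theta]\quad(\theta\in\mathcal P). \tag{10}$$
The coordinates $(a,q)$ of $N\hat w$ converge to $(1/\mu,0)$. Since $N\to\infty$, we have $\hat w\in W$ with probability tending to one.

Let $\pi$ be the Taylor polynomial of $f_m$, of degree $k$ in the first case and $k+1$ in the second. Put $\theta_h(u)=\pi(hu)$, so that $[\theta_h]=h^kT(f_m)$. By (10),
$$M_h(w,\hat\theta-\theta_h)=\frac{\xi_h(w)}{\sqrt N}+\frac1N\sum w(z/h)\,(f_m-\pi)(z). \tag{11}$$
By Lemma 5.3, (9) and Taylor's theorem, the right side is $o_P(h_m^k)$ in the first case and $O_P(h_m^{k+2})$ in the second. The same bounds then hold for $\hat\theta-\theta_h$. In particular, $\hat\theta$ converges to the constant $f(0)\in(-1,1)$, so $\hat\theta\in\Theta$ with probability tending to one.

**Step 3: the saddle point.** By (10), the payoff in (6) at $(\hat\theta,w)$ equals $[\hat\theta]$ for every $w$. The payoff at $(\theta,\hat w)$ does not depend on $\theta$, so it also equals $[\hat\theta]$. When both strategies are feasible, it follows that $\Psi_h=h^{-k}[\hat\theta]$. In the first case this gives $\psi\to T(f)$ in probability.

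**Step 4: the exact error.** In the second case, let $H$ be the homogeneous Taylor term of $f$ of degree $k+2$. Convergence in $C^{k+2}$ gives $f_m-\pi=H+o(h_m^{k+2})$ uniformly on $|z|\le2h_m$.

Only the monomials $u^Su_i^2$ of $H$ contribute to $\int w_0H$, and only they contribute to $\kappa(H)$. In both, a monomial with $i\in S$ counts three times as much as one with $i\notin S$. For the integral this is the ratio of the fourth and second Gaussian moments, since $K$ is radial. For $\kappa$ it is the ratio $6:2$. The two functionals are thus proportional, and testing $H=u^S|u|^2$ in (3) gives
$$\int w_0H=\kappa(f)\,\frac{d\,\mu}{d+4}.$$

Now take $w=w_0$ in (11). The left side is $\mu[\hat\theta-\theta_h]+o_P(h_m^{k+2})$. Dividing by $\mu h^k$ and using (3) and (9), we obtain
$$\frac{\psi-T(f_m)}{\varepsilon_m}=Y_m+o_P(1),\qquad Y_m=\frac{d\rho+4Z_m/t}{d+4}. \tag{12}$$
Here $\rho=\kappa(f)/L\in[-1,1]$, and $Z_m=\xi_{h_m}(w_0)/\sqrt{vJ}$ converges in law to $N(0,1)$.

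The dataset $\bar D_m$ is a sample from $(p,-f_m)$, for which $h_m$ is unchanged and $T$, $\rho$ and $Z_m$ change sign. So both conclusions for $\psi$ pass to $\phi^*_S$. Finally, $\pm Y_m\ge1$ implies $\pm Z_m\ge t$, an event of limiting probability $\delta$. As the limit law of $Y_m$ is continuous, $\phi^*$ is $1$-accurate. ∎

The normalized sum in (5) is the right side of (11) at $w=w_0$ and $h=h_m$, divided by $\mu h_m^k$. It therefore equals $\varepsilon_mY_m+o_P(\varepsilon_m)$.

### 5.3 Optimality and Uniqueness

Monotonicity enters the lower bound through a coupling.

**Lemma 5.4.** *If $\phi$ is monotone and $z^S(f-g)\ge0$ everywhere, then $\phi_S(D_m)$ under $(p,f)$ stochastically dominates $\phi_S(D_m)$ under $(p,g)$.*

*Proof.* Use the same locations in both samples, and generate the two labels at each location by thresholding the same uniform variable. Almost surely every location has $z^S\neq0$. Wherever the labels differ, the $g$-sample has an opposing point and the $f$-sample has a supporting one. Deleting the former and adding the latter cannot decrease $\phi_S$. ∎

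*Proof of Theorem 5.1(b) and (c).* Let $\phi$ be monotone and $\gamma$-accurate for $p$, with $0<\gamma\le1$. Let $f$ be as in (c); for (b), $f=0$ suffices. Write $h=h_m$, $\varepsilon=\varepsilon_m$ and $\rho=\kappa(f)/L\in(-1,1)$. Fix $s\in\mathbb R$ and consider the event
$$E=\{\phi_S(D_m)>T(f)+s\varepsilon\}.$$

**Step 1: two smooth classifiers.** Define
$$a_0(u)=s-\gamma+(1-\rho)|u|^2,\qquad a_1(u)=s+\gamma-(1+\rho)|u|^2 .$$
Let $\omega:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in a small ball. Put
$$f^i(z)=f(z)+\varepsilon\,\omega(z)\,z^Sa_i(z/h).$$
Recall that $\varepsilon/h^2=L$. If the ball is small enough, these functions take values in $[-1,1]$ for large $m$. They converge in $C^{k+2}$ near $0$, have value $f(0)$ at $0$, and have curvatures $L$ and $-L$. Both sequences are thus admissible, with the same $\varepsilon_m$. Since $T(f^0)=T(f)+(s-\gamma)\varepsilon$ and $T(f^1)=T(f)+(s+\gamma)\varepsilon$, accuracy gives
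$$\Pr\nolimits_{f^0}[E]\le\delta+o(1),\qquad \Pr\nolimits_{f^1}[E^c]\le\delta+o(1).$$

**Step 2: removing distant evidence.** Put
$$b_0=\min\{a_0,\max\{a_1,0\}\},\qquad b_1=\max\{a_1,\min\{a_0,0\}\}.$$
Where $a_1\ge a_0$, we have $b_i=a_i$. Elsewhere, $b_0=b_1$ is the point of $[a_1,a_0]$ nearest to $0$. For large $|u|$ we have $a_1\le0\le a_0$, so $b_0=b_1=0$. It follows that, for large $m$ and all $z$,
$$\omega(z)a_0(z/h)\ge b_0(z/h),\qquad \omega(z)a_1(z/h)\le b_1(z/h).$$
Let $g^i(z)=f(z)+\varepsilon z^Sb_i(z/h)$. By Lemma 5.4,
$$\Pr\nolimits_{g^0}[E]+\Pr\nolimits_{g^1}[E^c]\le2\delta+o(1). \tag{13}$$

**Step 3: the likelihood ratio.** Let $G_i(u)=u^Sb_i(u)$. By (9), $g^i-f=t\sqrt{v/(JN)}\,G_i(z/h)$. The likelihood ratio of one point is $1+(g^i-f)(\ell-f)/(1-f^2)$ where $g^i\ne f$, and $1$ elsewhere. These ratios tend to $1$ uniformly, and $1-f^2\to v$ uniformly on the set where $g^i\ne f$. Expand the logarithm to second order and apply Chebyshev's inequality to the sum of squares. Under $f$, this gives
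$$\log\frac{d\Pr_{g^i}}{d\Pr_f}=\frac{t\,\xi_h(G_i)}{\sqrt{vJ}}-\frac{t^2}{2J}\int G_i^2+o_P(1). \tag{14}$$
By Lemma 5.3 the limit is normal, with mean equal to minus half its variance. By Le Cam's first lemma this implies mutual contiguity (van der Vaart, 1998, Chapter 6). That is, the same sequences of events have vanishing probability under $f$, $g^0$ and $g^1$.

Let $\Lambda=\log(d\Pr_{g^1}/d\Pr_{g^0})$, and note that $G_1-G_0=2u^S(\gamma-|u|^2)_+$. The same expansion, based at $g^0$ or at $g^1$, shows that $\Lambda$ converges in law to $N(-\nu^2/2,\nu^2)$ under $g^0$ and to $N(\nu^2/2,\nu^2)$ under $g^1$, where
$$\nu^2=\frac{t^2}{J}\int(G_1-G_0)^2=4t^2\gamma^{(d+4)/2}.$$
We compare $E$ with the likelihood ratio test using the identity
$$\Pr\nolimits_{g^0}[E]+\Pr\nolimits_{g^1}[E^c]=\Pr\nolimits_{g^0}[\Lambda>0]+\Pr\nolimits_{g^1}[\Lambda\le0]+\mathbb E_{g^0}\big[\,|e^\Lambda-1|\,\mathbf 1_{E\triangle\{\Lambda>0\}}\big]. \tag{15}$$
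Each of the first two terms on the right tends to $\Pr[N(0,1)>t\gamma^{(d+4)/4}]$. For $\gamma<1$ this exceeds $\delta$, contradicting (13). This proves (b).

**Step 4: the case of equality.** For $\gamma=1$, (13) forces the last term of (15) to tend to zero. Since $\Lambda$ has a continuous limit law, $E\triangle\{\Lambda>0\}$ has vanishing probability under $g^0$, and by contiguity under $f$.

Now $G_1-G_0=2w_0$, and $G_1+G_0=2u^S(s-\rho|u|^2)$ on the unit ball. Subtracting the two expansions (14) and using (3) gives, under $f$,
$$\Lambda=2tZ_m-\frac{2t^2\mu}{J}\Big(s-\frac{d\rho}{d+4}\Big)+o_P(1)=\frac{t^2(d+4)}2\,(Y_m-s)+o_P(1).$$
Thus, for each $s$, the events $\{(\phi_S-T(f))/\varepsilon>s\}$ and $\{Y_m>s\}$ differ with vanishing probability. Applying this on arbitrarily fine finite grids, and using the tightness of $Y_m$, gives $\phi_S-T(f)=\varepsilon Y_m+o_P(\varepsilon)$. This is (5). ∎

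### 5.4 How Large Is the Price?

With $f=0$, the proof of (b) uses accuracy only for classifiers of the form $\omega(z)z^S(a+b|z|^2)$. Least squares estimates $a$ in this family with error $O_P(m^{-1/2})$. The slow rate is therefore caused by the axiom. Our rate equals Stone's unconstrained rate $m^{-(\beta-k)/(2\beta+n)}$ at smoothness $\beta=k+2$, and a monotone measure gains nothing from further smoothness.

The price is also visible in finite samples. Let $p$ be standard Gaussian and $f_\pm=\pm\tanh\big(z^S(1-|z|^2)\big)$, so that $T(f_\pm)=\pm1$. Couple the samples as in Lemma 5.4. Unless a point lands in the unit ball, a monotone measure is no larger under $f_+$ than under $f_-$. That ball has probability at most $2^{-n/2}/\Gamma(n/2+1)\le(e/n)^{n/2}$. Finding the correct sign with probability $2/3$ in both models thus requires
$$m\ge\tfrac13\,(n/e)^{n/2}.$$
For fixed $k$, the sign of $\sum\ell f_+(z)$ succeeds with a number of points bounded independently of $n$, since $\mathbb E f_+^2$ is bounded away from zero.

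## 6. Influence: From Derivatives to Arbitrary Targets

One may prefer a target other than $T(f)$, especially for discrete features or deterministic labels. Let $\Sigma$ and $\Omega$ be the sets of supporting and opposing pairs $(z,\ell)$. Let $\mathcal M$ be a family of distributions that give positive mass to both sets. We assume that $\mathcal M$ is a countable union of weakly compact sets; the family of all such distributions with $\mathbb E|z|<\infty$ is one example.

A statistic *learns* a target $U:\mathcal M\to\mathbb R$ if it converges in probability to $U(P)$ on samples from each $P\in\mathcal M$. Write $P\preceq Q$ if, for some $\lambda>0$,
$$P\le\lambda Q\ \text{ on }\Sigma\qquad\text{and}\qquad P\ge\lambda Q\ \text{ on }\Omega .$$
Call $U$ *order-preserving* if $P\preceq Q$ implies $U(P)\le U(Q)$.

**Theorem 6.1.** *A target is learned by a continuous monotone statistic iff it is learned by some continuous statistic and is order-preserving.*

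*Proof.* A continuous monotone statistic ignores points with $z^S=0$, as they are limits of both supporting and opposing points. If $P\preceq Q$, couple Poisson samples with intensities $mP$ and $m\lambda Q$ so that the second contains all supporting points of the first, and the first contains all opposing points of the second. The statistic is then at least as large on the second. Letting $m\to\infty$ gives $U(P)\le U(Q)$.

For the converse, write $Pg=\int g\,dP$, and let $\operatorname{clip}$ denote truncation to $[0,1]$.

**Step 1: two distributions.** Suppose $U(P)>U(Q)$. Let $g$ and $g'$ range over bounded continuous functions that are positive on $\Sigma$ and on $\Omega$ respectively, and zero elsewhere. If $\sup_g Pg/Qg\le\inf_{g'}Pg'/Qg'$, then any $\lambda$ between these values witnesses $P\preceq Q$, which is impossible. So there are $g$, $g'$ and $b$ with $Pg/Pg'>b>Qg/Qg'$. The function $u=g-bg'$ satisfies $Pu>0>Qu$, and the statistic $\sum u(z,\ell)$ is continuous and monotone. By Chebyshev's inequality, it tends in probability to $+\infty$ uniformly on a neighborhood of $P$, and to $-\infty$ uniformly on a neighborhood of $Q$.

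**Step 2: two compact sets.** Let $C\subseteq\{U<a\}$ and $C'\subseteq\{U>a\}$ be compact. For fixed $P\in C'$, cover $C$ by finitely many neighborhoods from Step 1 and take the minimum of their statistics. It tends to $-\infty$ uniformly on $C$, and to $+\infty$ uniformly near $P$. Cover $C'$ by finitely many of the latter neighborhoods, take the maximum, and clip. The result is a continuous monotone test that equals $0$ under $C$ and $1$ under $C'$, with uniformly vanishing error probability. If either set is empty, use a constant test.

**Step 3: one threshold.** Let $\psi_0$ be a continuous learner. The maps $P\mapsto\mathbb E_P\arctan\psi_0(D_m)$ are weakly continuous and converge pointwise to $\arctan U$. Hence $\{U<a\}$ and $\{U>a\}$ are $F_\sigma$ in $\mathcal M$, and so are countable unions of compact sets $C_i$ and $C'_j$ respectively.

Let $\chi_{ij}$ be the test for $(C_i,C'_j)$. Choose integers $n_1<n_2<\cdots$ such that, for $m>n_r$, each $\chi_{ij}$ with $i,j\le r$ errs with probability at most $r^{-2}$. Put $N_\pm=\sum\operatorname{clip}(\pm\ell z^S)$ and
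$$\chi_a=\sup_j\min\Big\{\operatorname{clip}(N_+-n_j),\ \inf_i\max\big\{\chi_{ij},\,1-\operatorname{clip}(N_--n_i)\big\}\Big\}.$$
This statistic is monotone. On $m$ points it depends only on the tests with $n_i,n_j<m$, so it is continuous.

Under each $P\in\mathcal M$, both $N_+$ and $N_-$ tend to infinity. Let $r$ be the largest index with $n_r<m$. If $P\in C'_j$ and $j\le r$, then $\chi_{ij}=1$ for all $i\le r$ with probability at least $1-1/r$. So $\chi_a=1$ with probability tending to one. In the same way, $\chi_a=0$ with probability tending to one if $P\in C_i$.

**Step 4: all thresholds.** Give the rationals $a$ positive weights $c_a$ summing to $1$, and let $F(y)=\sum_{a\le y}c_a$. As $F$ is strictly increasing, its quantile function $F^{-1}$ is continuous on $(0,1)$, and equals $y$ on $[F(y-),F(y)]$. The statistic
$$F^{-1}\Big(\operatorname{median}\Big\{\frac1{2+N_-},\ \sum_ac_a\chi_a,\ 1-\frac1{2+N_+}\Big\}\Big)$$
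is continuous and monotone. Under $P$, the distance from the median to $[F(U(P)-),F(U(P))]$ tends to zero in probability. The statistic therefore learns $U$. ∎

## 7. Comparison to Existing Measures

### 7.1 MIM and Parzen

MIM is monotone but unsound. The Parzen measure of Baehrens et al. (2010) aims at the gradient, but SSZ show that it is not monotone. The measure $\phi^*$ is both monotone and sound. The leading terms of (5) are rotation faithful, so the axiom we weakened returns in the limit.

### 7.2 LIME

LIME (Ribeiro et al., 2016) fits a local linear model. When fitted to the data distribution, its target need not be order-preserving. Take one feature and a flat kernel. The uniform distribution on $(1,-1)$ and $(2,1)$ has least squares slope $2$. Adding the supporting point $(\frac12,1)$ with equal mass lowers the slope to $\frac27$. By Theorem 6.1, no continuous monotone statistic learns this target.

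### 7.3 Black-Box Measures

With query access, one could apply (1) to uniformly spread points and approximate $U=\int z^S\alpha(|z|)f(z)\,dz$, where $z^S\alpha(|z|)$ is integrable. This target is meaningful for deterministic classifiers, and vanishes when $f$ ignores a feature in $S$. For models with positive densities, $P\preceq Q$ implies $z^S(f_Q-f_P)\ge0$ almost everywhere, so $U$ is order-preserving. On any family $\mathcal M$ of such models where it has a continuous learner, it also has a monotone one.

## 8. Conclusions and Future Work

Monotonicity is compatible with correct explanations at every interaction order, provided rotation faithfulness is weakened to feature symmetry. Equation (4) gives its exact asymptotic price, and Equation (5) describes every measure that attains it.

Theorem 5.1 assumes a fixed number of features and a noisy label at the point of interest. The optimal measure takes the curvature bound $L$ as an input, although it is sound for every choice of $L$. Section 6 allows general distributions and targets, but gives no rates. Determining those rates, and finding optimal monotone measures that are efficient to compute on every dataset, remain open.

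## References

Armstrong, T. B., & Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86.

Baehrens, D., Schroeter, T., Harmeling, S., Kawanabe, M., Hansen, K., & Müller, K.-R. (2010). How to explain individual classification decisions. *JMLR*, 11.

Bilodeau, B., Jaques, N., Koh, P. W., & Kim, B. (2024). Impossibility theorems for feature attribution. *PNAS*, 121.

Datta, A., Datta, A., Procaccia, A. D., & Zick, Y. (2015). Influence in classification via cooperative game theory. *IJCAI*.

Dembo, A., & Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, 14.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M., & Engel, J. (1997). Local polynomial regression: Optimal kernels and asymptotic minimax efficiency. *Annals of the Institute of Statistical Mathematics*, 49.

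Grabisch, M., & Roubens, M. (1999). An axiomatic approach to the concept of interaction among players in cooperative games. *International Journal of Game Theory*, 28.

Hall, P., & Müller, H.-G. (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *JASA*, 98.

Moitra, A., Perry, W., & Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *STOC*.

Moulin, H. (1988). Condorcet's principle implies the no show paradox. *Journal of Economic Theory*, 45.

Patel, N., Strobel, M., & Zick, Y. (2021). High dimensional model explanations: An axiomatic approach. *FAccT*.

Ribeiro, M. T., Singh, S., & Guestrin, C. (2016). "Why should I trust you?": Explaining the predictions of any classifier. *KDD*.

Sliwinski, J., Strobel, M., & Zick, Y. (2019). Axiomatic characterization of data-driven influence measures for classification. *AAAI*. arXiv:1708.02153.

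Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Sundararajan, M., Dhamdhere, K., & Agarwal, A. (2020). The Shapley Taylor interaction index. *ICML*.

Tsai, C.-P., Yeh, C.-K., & Ravikumar, P. (2023). Faith-Shap: The faithful Shapley interaction index. *JMLR*, 24.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
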